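# Advanced Composition for Free in Laplace Algorithms with Bounded-Width Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Vector, Noisy Max and their gap-releasing variants reuse noise across many decisions. Their pure privacy proofs call for noise that is linear in the number of reported items, and composition theorems do not apply to them directly. We show that the square-root saving of advanced composition is nevertheless automatic. Take any algorithm that adds $\mathrm{Lap}(1/\lambda)$ noise to its queries and whose outputs are conjunctions of bounded-width linear tests, possibly with gaps. If it is $\epsilon$-differentially private, then it satisfies $O(\lambda\epsilon)$-zero-concentrated differential privacy. This holds for any number of queries, however the pure guarantee was proved. For the usual kind of randomness alignment the bound is $\lambda\epsilon/2$, and this constant is optimal. The implication fails for wide tests, hidden comparisons and one-sided noise.

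**Keywords:** Differential Privacy · Concentrated Differential Privacy · Randomness Alignment · Sparse Vector · Noisy Max

## 1 Introduction

Large deployments of differential privacy, including the 2020 U.S. Census [1], track their budgets with zero-concentrated differential privacy (zCDP) [5]. One reason is accuracy. Answering $k$ queries takes noise of order $k$ under pure privacy, but only of order $\sqrt k$ under zCDP. This saving is known as advanced composition [12].

Many useful mechanisms are not compositions. The Sparse Vector Technique (SVT) compares a whole stream with one noisy threshold. Noisy Top-K draws its noise once and uses it for all $k$ selections. Such algorithms are analyzed by *randomness alignment*: for each output, one changes a few noise variables so that an adjacent input produces the same output.

Ding et al. [9] gave a general template for these proofs and used it to show that numerical gaps can be released at no extra cost. Their template yields pure $\epsilon$-differential privacy. The generic conversion then gives $\epsilon^2/2$-zCDP, which contains no square-root saving. Obtaining the saving has required a new argument for each type of algorithm.

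We show that, for a large class of algorithms, the pure guarantee already implies the saving. If such an algorithm uses $\mathrm{Lap}(k/\epsilon)$ noise and is $\epsilon$-differentially private, then it is $O(\epsilon^2/k)$-zCDP. Up to a constant, this is the bound for $k$ independent steps of budget $\epsilon/k$ each. The algorithm itself is not changed. Our contributions are the following.

- We prove this implication for every algorithm whose outputs are described by linear tests of bounded width (Theorem 1). The tests may share noise in any pattern, and pure privacy is used as a black box.
- We introduce *damped alignments*, a proof technique for concentrated privacy. They charge only for noisy values that come close to changing the output.
- We obtain the optimal constant when the pure proof has a standard form (Theorem 2), and a small constant for arbitrary comparison algorithms (Theorem 3).
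- We show where the implication stops. In particular, it fails for the one-sided noise that [9] recommends under pure privacy.

Sections 2 and 3 cover related work and notation. Section 4 states the general results. Sections 5 and 6 apply them to SVT and Noisy Max and give the counterexamples. Section 7 contains the main proofs, and Section 8 concludes.

## 2 Related Works

Alignments underlie both handwritten privacy proofs [9, 11, 16] and verification tools [2, 20, 21]. Chadha et al. [6] decide pure privacy for automata that compare noisy inputs with a stored value. The verified library of de Medeiros et al. [8] obtains zCDP for SVT through the generic conversion.

Square-root bounds are known for particular algorithms. The textbook SVT redraws its threshold after each positive answer so that composition applies [11]. Hardt and Rothblum [14] instead count the queries that land near the threshold, and Kaplan et al. [15] extend this approach. Zhu and Wang [22] analyze SVT under Rényi privacy. With one threshold and many positive answers, their bound has an additive term that depends on the number of possible outputs.

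For top-$k$ selection, Durfee and Rogers [10] use Gumbel noise, which makes the algorithm equivalent to a composition. Dwork, Su and Zhang [13] and Qiao et al. [17] treat Laplace noise when the output is an unordered set. The closest general result is the target-charging technique of Cohen and Lyu [7]. It handles sequences of private calls with $k$ "hits", at the price of an extra $2^{-\Omega(k)}$ in $\delta$.

Target charging already gives square-root rates for SVT and top-$k$ under approximate privacy, so for those two algorithms we only sharpen the guarantee. It requires the algorithm to be written as a suitable sequence of private calls. Theorem 1 requires no decomposition, and we know of no earlier result that derives the saving from pure privacy for a comparable class.

Our proofs borrow several ideas. Charging for near misses goes back to [14]. Lemma 1 uses the interpolation behind Wang's Harnack inequality [19]; see [3] for its relation to Rényi divergence. The determinant estimate in Lemma 4 is in the spirit of Ramer's change-of-variables formula [18]. Lemma 5 uses the vertex argument of Beck and Fiala [4]. The conditioning step in Theorem 2 generalizes one in [13, 17].

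## 3 Background and Notation

An input is a vector $q\in\mathbb R^n$. The coordinates in a nonempty set $S$ are *sensitive*: they are answers to queries of sensitivity 1 and may take any real values. The remaining coordinates are fixed public constants, such as thresholds. A query that receives two noise samples is listed as two separate coordinates.

A *direction* is a vector $u\in[-1,1]^n$ supported on $S$, and the inputs $q$ and $q+u$ are *adjacent*. An algorithm $M$ sees only $y=q+\eta$, where the $\eta_i\sim\mathrm{Lap}(1/\lambda_i)$ are independent.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $P$, $P_i$ | laws of $y$ and $y_i$ on input $q$ |
| $p$, $p_i$ | their densities |
| $\lambda$ | $\max_{i\in S}\lambda_i$ |
| $\kappa$ | $\lambda/\min_{1\le j\le n}\lambda_j$, which is 1 when all scales agree |
| $s_i$ | $\lambda_i\,\mathrm{sign}(\eta_i)=-p_i'(y_i)/p_i(y_i)$ |
| $\lVert v\rVert_S$ | $\sum_{i\in S}\lvert v_i\rvert$ |

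### 3.1 Formal Privacy

**Definition 1.** $M$ is *$\epsilon$-differentially private* if $\Pr[M(q)\in E]\le e^\epsilon\Pr[M(q')\in E]$ for all adjacent $q,q'$ and all events $E$. It is *$\rho$-zCDP* [5] if $D_\alpha(M(q)\,\|\,M(q'))\le\alpha\rho$ for all adjacent $q,q'$ and all $\alpha>1$. Here
$$D_\alpha(Q\,\|\,Q')=\frac1{\alpha-1}\ln\mathbb E_{Q'}\big[(dQ/dQ')^\alpha\big].$$

A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$ [5]. Its KL divergence on adjacent inputs is at most $\rho$.

### 3.2 Tests and Cells

**Definition 2 (Width).** A *form of width $c$* is a function $\langle b,y\rangle$ with $b\in\mathbb Z^n$ and $0<\|b\|_1\le c$. A *test* is an inequality $\langle b,y\rangle\ge t$ or $\langle b,y\rangle>t$ with $t\in\mathbb R$. A *cell* is a set defined by finitely many tests.

$M$ has *width $c$* if, up to a null set, $\mathbb R^n$ is partitioned into countably many cells $C_\omega$ such that:

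1. when $y\in C_\omega$, $M$ outputs $\omega$ and the values of a finite list of forms determined by $\omega$;
2. all tested and released forms have width $c$.

**Example 1.** An output of SVT says which noisy queries were above the noisy threshold and which were below. A gap is a difference of two noisy values. So SVT with Gap has width 2. Noisy Max also has width 2, since output $i$ means that $y_i\ge y_j$ for all $j$. More generally, the definition covers every terminating program that branches on tests of width $c$, releases forms of width $c$, and reveals its branch decisions.

## 4 From Pure to Concentrated Privacy

Our main result is the following.

**Theorem 1.** *If $M$ has width $c$ and is $\epsilon$-differentially private, then $M$ is $\rho$-zCDP with*
$$\rho=8000\,c^4\kappa\,\lambda\epsilon .$$

The bound does not depend on $n$ or on the number of tests. We have not optimized the constant, which becomes much smaller when the pure proof has the following form.

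**Definition 3 (Simple Alignment).** A *simple alignment* for a cell is a set $N\subseteq S$ and a vector $z\in\mathbb R^n$ that vanishes on $N$, such that:

1. each test of the cell involves at most one index of $N$, and its coefficients satisfy $\langle b,z\rangle\ge\sum_{i\in N}|b_i|$;
2. each released form involves no index of $N$ and satisfies $\langle b,z\rangle=0$.

Its *cost* is $\sum_{j\in S\setminus N}\lambda_j+\sum_j\lambda_j|z_j|$.

This is a local alignment in the sense of [9]. When $q$ changes to $q+u$, keep $\eta_i$ for $i\in N$, and replace $\eta_j$ by $\eta_j-u_j+z_j$ for $j\notin N$. The two conditions preserve the output, and the log-density of the noise changes by at most the cost. So if every cell has a simple alignment of cost at most $\epsilon$, then $M$ is $\epsilon$-differentially private.

**Theorem 2.** *Let $M$ have any width. If every cell has a simple alignment of cost at most $\epsilon$, then $M$ is $(\lambda\epsilon/2)$-zCDP.*

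**Theorem 3.** *Suppose all $\lambda_i$ equal $\lambda$, and every form used by $M$ is $\pm y_i$ or $y_i-y_j$. If $M$ is $\epsilon$-differentially private, then it is $(3\lambda\epsilon/2)$-zCDP.*

The three proofs are in Section 7.

**Example 2.** The Laplace mechanism on $k$ queries has the simple alignment $N=\emptyset$, $z=0$, of cost $\epsilon=k\lambda$. When every query moves by 1, its KL divergence is $k(\lambda+e^{-\lambda}-1)$. This is $(1-o(1))\lambda\epsilon/2$ as $\lambda\to0$. Hence the order $\lambda\epsilon$ in Theorem 1 and the constant in Theorem 2 are optimal.

## 5 Improving Sparse Vector

### 5.1 Adaptive SVT with Gap

Algorithm 1 of [9] takes $\epsilon_0\in(0,\epsilon)$ and sets $\epsilon_1=(\epsilon-\epsilon_0)/k$ and $\epsilon_2=\epsilon_1/2$. It adds $\mathrm{Lap}(1/\epsilon_0)$ to the threshold once.

Each query is first tested with $\mathrm{Lap}(2/\epsilon_2)$ noise against the noisy threshold plus a fixed margin. If this fails, it is tested with fresh $\mathrm{Lap}(2/\epsilon_1)$ noise and no margin. The output says which test, if any, passed. A passed test releases its gap and is charged $\epsilon_2$ or $\epsilon_1$, respectively. The algorithm stops before the charges can exceed $\epsilon-\epsilon_0$.

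**Local alignment.** Set $z=1$ on the threshold and on each coordinate that passed its test. Let $N$ contain all other coordinates. Passed tests and released gaps avoid $N$ and have $\langle b,z\rangle=0$. A failed test involves one index of $N$ and has $\langle b,z\rangle=1$.

**Alignment cost and privacy.** The cost is $\epsilon_0$ plus the charges, so it is at most $\epsilon$. Since $\lambda=\epsilon_1/2\le\epsilon/(2k)$, Theorem 2 gives the following.

**Corollary 1.** *Adaptive SVT with Gap is $\epsilon^2/(4k)$-zCDP.*

For example, with $k=1000$, running it at $\epsilon=8$ gives $(1,10^{-6})$-differential privacy.

### 5.2 Tests that Share Query Noise

Consider a moving-window variant of SVT. Each query and the threshold receive one $\mathrm{Lap}(1/\lambda)$ sample. At each step, the sum of the last $\ell$ noisy answers in the window is compared with the noisy threshold. If the sum is larger, the algorithm releases the gap and empties the window. It stops after $k$ such alarms. Its width is $\ell+1$.

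**Local alignment.** Raise the threshold noise by $\ell$, which preserves every failed test. At each alarm, the newest coordinate occurs in no other test. Raising its noise by an amount in $[0,2\ell]$ restores the gap.

**Alignment cost and privacy.** The algorithm is $(2k+1)\ell\lambda$-differentially private. For $\ell\ge2$ this alignment is not simple, because a failed test can contain several unchanged noise variables. Theorem 1 still applies. For fixed $\ell$ it gives $O(k\lambda^2)$-zCDP on streams of any length.

## 6 Improving Report Noisy Max

### 6.1 Noisy Top-K with Gap

This algorithm [9] adds $\mathrm{Lap}(2k/\epsilon)$ noise to every query. It releases the top $k$ indices in order, together with the gaps among the top $k+1$ values. We also let it release the $(k+1)$st index, which can only weaken privacy. It then has width 2.

Set $z=1$ on these $k+1$ indices and let $N$ contain the rest. This is a simple alignment of cost $(k+1)\epsilon/k$, so Theorem 2 applies.

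**Corollary 2.** *Noisy Top-K with Gap is $(k+1)\epsilon^2/(4k^2)$-zCDP.*

Theorem 1 also covers selection under constraints. Let $\mathcal F$ be a family of $k$-subsets of the queries. Add $\mathrm{Lap}(1/\lambda)$ to each query and return the member of $\mathcal F$ with the largest sum. Raising the noise on that member by 2 proves $2k\lambda$-differential privacy.

Suppose that adjacent vertices of the polytope $\mathrm{conv}\{\mathbf 1_X:X\in\mathcal F\}$ differ in at most $c$ coordinates. A vertex is optimal exactly when no adjacent vertex is better, so the algorithm has width $c$. It is therefore $O(c^4k\lambda^2)$-zCDP.

### 6.2 Exponential Noise

Under pure privacy, Noisy Top-K may use exponential noise of the same scale, which halves the variance [9]. Doing so loses the square-root saving.

**Proposition 1.** *Let $k$ be odd. If Noisy Top-K on $k+1$ queries, with exponential noise of scale $2k/\epsilon$, is $\rho$-zCDP, then $\rho\ge\frac12(1-e^{-\epsilon/2})^2$.*

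*Proof.* The output identifies the smallest noisy query. On input $0$, it lies in the first half with probability $1/2$.

Now raise the first half by 1 and lower the second half by 1. The minimum noise in each half is exponential with rate $(k+1)\epsilon/(4k)$. So the probability becomes $\frac12e^{-(k+1)\epsilon/(2k)}\le\frac12e^{-\epsilon/2}$. Pinsker's inequality gives the claim. ∎

### 6.3 Wide Tests and Hidden Comparisons

Take $2L$ disjoint blocks of $c$ queries, with $\mathrm{Lap}(1/\lambda)$ noise. Score each block by its sum, or alternatively by its minimum, and return the best block. Raising the winner's noise variables by 2 shows that both versions are $\epsilon$-differentially private with $\epsilon=2c\lambda$.

The sum version has width $2c$. The minimum version uses only comparisons, but it hides their outcomes, so its outputs do not correspond to cells.

**Proposition 2.** *If either version is $\rho$-zCDP for every $L$, then $\rho\ge\ln\cosh(\epsilon/2)$.*

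*Proof.* Let $f$ and $F$ be the density and distribution function of a block score on input $0$. Raise all queries in $L$ blocks by 1 and lower the others by 1. Scores move by $\pm d$, where $d=c$ for sums and $d=1$ for minima.

For $t>0$, $f(t)$ is a polynomial times $e^{-\lambda t}$ for sums, and a constant times $e^{-c\lambda t}$ for minima. Given that the winning score is $t$, the odds that it comes from a lowered block are
$$\frac{f(t+d)\,F(t-d)}{f(t-d)\,F(t+d)}\;\longrightarrow\;e^{-\epsilon}\qquad(t\to\infty).$$
The winning score tends to infinity in probability as $L\to\infty$. So a lowered block wins with probability tending to $1/(1+e^\epsilon)$. On input $0$ the same event has probability $1/2$. The KL divergence of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/(1+e^\epsilon))$ is $\ln\cosh(\epsilon/2)$. ∎

For $\epsilon\le1$ this bound has order $\epsilon^2=2c\lambda\epsilon$. Thus Theorem 1 must grow at least linearly with the width. It also cannot be extended to all programs that make only comparisons.

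## 7 Damped Randomness Alignment and Proofs of Theorems 1–3

We first reduce zCDP to an inequality for a single cell. A damped alignment proves that inequality, with a loss proportional to the expected number of coordinates near the cell's boundary. Pure privacy then bounds this number by $O(c^2\kappa\epsilon/\lambda)$.

### 7.1 A Condition on Single Cells

We may assume that $M$ releases no real values. To see this, round each released value down to a multiple of $2^{-m}$. This is post-processing, and it replaces each released form by two tests on that form. So it preserves the hypotheses of all three theorems. As $m\to\infty$, the likelihood ratios of the rounded algorithms form a bounded martingale that converges to the likelihood ratio of $M$. Hence their Rényi divergences converge to those of $M$.

We discard cells of measure zero and replace the others by their interiors. We also remove redundant tests. Each cell is then
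$$C=\{y:\langle b_T,y\rangle>t_T\text{ for all }T\},$$
with one test $T$ for each facet. Define
$$a(C)=\mathbb E[s\mid C]=\nabla_q\ln P(C).$$
Note that $|a_j(C)|\le\lambda_j$ for every $j$.

**Lemma 1.** *Suppose that for every input $q$, direction $u$ and $\theta>0$, there is a probability distribution $R$ on $\mathbb R^n$ such that every cell satisfies*
$$\theta\langle u,a(C)\rangle\le\ln\frac{R(C)}{P(C)}+\rho\theta^2.\tag{1}$$
*Then $M$ is $\rho$-zCDP.*

*Proof.* Exponentiate (1), multiply by $P(C)$ and sum over cells. This gives $\mathbb E\,e^{\theta\langle u,a\rangle}\le e^{\rho\theta^2}$ at every input.

Let $Q_\tau$ be the output law on input $q+\tau u$, and let $\mathbb E_\tau$ be expectation under it. Fix $\alpha>1$ and put
$$f=(Q_1/Q_0)^{\alpha-1},\qquad\beta(\tau)=1+\frac{1-\tau}{\alpha-1},\qquad\Phi(\tau)=\frac1\beta\ln\mathbb E_\tau f^\beta .$$
The functions $\ln f$ and $\langle u,a\rangle$ are bounded, so we may differentiate term by term. With $g=f^\beta/\mathbb E_\tau f^\beta$,
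$$\Phi'(\tau)=-\frac{\mathbb E_\tau[g\ln g]}{(\alpha-1)\beta^2}+\frac{\mathbb E_\tau[g\langle u,a\rangle]}{\beta}.$$

Jensen's inequality under the measure $gQ_\tau$ gives
$$\theta\,\mathbb E_\tau[g\langle u,a\rangle]-\mathbb E_\tau[g\ln g]\le\ln\mathbb E_\tau e^{\theta\langle u,a\rangle}\le\rho\theta^2 .$$
Taking $\theta=(\alpha-1)\beta$ yields $\Phi'\le(\alpha-1)\rho$.

Write $D=D_\alpha(Q_1\|Q_0)$. Then $\Phi(1)=(\alpha-1)D$ and $\Phi(0)=(\alpha-1)^2D/\alpha$. So $(\alpha-1)D/\alpha\le(\alpha-1)\rho$, which is $D\le\alpha\rho$. ∎

### 7.2 The Boundary of a Cell

Fix $q$ and a cell $C$, and write $a=a(C)$. Given $y\in C$ and all coordinates $y_{-i}$ other than $y_i$, the law of $y_i$ is $P_i$ restricted to an interval $J_i=(J_i^-,J_i^+)$. Define
$$\varphi_i=\mathbb E\left[\frac{p_i(J_i^-)+p_i(J_i^+)}{P_i(J_i)}\;\middle|\;C\right],\qquad\text{where }p_i(\pm\infty)=0 .$$

**Lemma 2.** *There are weights $w_T\ge0$ such that $a=\sum_Tw_Tb_T$ and $\varphi_i=\sum_Tw_T|b_{T,i}|$ for all $i$.*

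*Proof.* Since $s_ip_i=-p_i'$,
$$\mathbb E[s_i\mid y_{-i},C]=\frac{p_i(J_i^-)-p_i(J_i^+)}{P_i(J_i)}.\tag{2}$$
Let $w_T$ be the surface integral of $p$ over facet $T$, divided by $P(C)\|b_T\|_2$.

The finite lower endpoints $J_i^-$ trace out the facets with $b_{T,i}>0$. Projecting such a facet along coordinate $i$ multiplies area by $b_{T,i}/\|b_T\|_2$. Therefore
$$\mathbb E\big[p_i(J_i^-)/P_i(J_i)\mid C\big]=\sum_{T:\,b_{T,i}>0}w_T|b_{T,i}|.$$
The same identity holds for $J_i^+$ and the facets with $b_{T,i}<0$. Subtracting the two identities gives $a_i$, and adding them gives $\varphi_i$. ∎

Let $K$ be the cone of nonnegative combinations of the $b_T$. The next lemma is the only place where Theorem 1 uses pure privacy.

**Lemma 3.** *If $M$ is $\epsilon$-differentially private, then every $v\in K$ satisfies $\|v\|_S\le\epsilon\max_j|v_j|/\lambda_j$.*

*Proof.* By scaling, it suffices to show $\|v\|_S\le\epsilon$ when $|v_j|<\lambda_j$ for all $j$. In that case $\mathbb E\,e^{\langle v,\eta\rangle}$ is finite. Since $v\in K$, there is a $t$ with $\langle v,y\rangle\ge t$ on $C$.

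Let $u$ be the direction with $u_i=-\mathrm{sign}(v_i)$ on $S$. For every integer $m\ge1$, privacy applied $m$ times and Markov's inequality give
$$e^{-m\epsilon}P(C)\le\Pr[q+mu+\eta\in C]\le e^{\langle v,q\rangle-t-m\|v\|_S}\;\mathbb E\,e^{\langle v,\eta\rangle}.$$
Let $m\to\infty$. ∎

### 7.3 Damped Alignment

For $y\in C$, the distance from $y_i$ to the nearer endpoint of $J_i$ is
$$\sigma_i(y)=\min_{T:\,b_{T,i}\ne0}\frac{\langle b_T,y\rangle-t_T}{|b_{T,i}|},$$
where an empty minimum is $\infty$. Call an index $i\in S$ *close* if $\sigma_i(y)<1/\lambda$. Let $\nu(C)$ be the expected number of close indices, conditioned on $C$.

**Lemma 4.** *Let $M$ have width $c$, let $u$ be a direction, and let $0<\theta\le1/(10c\lambda)$. Let $R$ be the product distribution with densities $r_i=(1+\theta u_is_i)p_i$. Then*
$$\theta\langle u,a\rangle\le\ln\frac{R(C)}{P(C)}+60\,c^2\lambda^2\theta^2\,\nu(C).$$

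The proof moves every coordinate from $P_i$ toward $R_i$, but slows it to a halt near the boundary of $C$.

*Proof.* Put $\gamma=\theta\lambda\le1/(10c)$ and $h=-\ln(1-\gamma)\le1.06\gamma$. Each $r_i$ is a probability density because $\mathbb E s_i=0$, and $r_i/p_i\in[e^{-h},e^h]$.

**Moving one coordinate.** Let $G_i$ be the increasing map that sends $P_i$ to $R_i$, and put $d_i(t)=G_i(t)-t$. For $i\notin S$ we have $d_i=0$.

For $i\in S$, let $F_i$ be the distribution function of $P_i$. Then $R_i$ has distribution function $F_i-\theta u_ip_i$. Since $\ln p_i$ is $\lambda$-Lipschitz,
$$|F_i(t\pm h/\lambda)-F_i(t)|\ge p_i(t\pm h/\lambda)\,\frac{1-e^{-h}}\lambda=\theta\,p_i(t\pm h/\lambda).$$
So $G_i(t)$ lies between $t-h/\lambda$ and $t+h/\lambda$. It follows that $G_i'(t)=p_i(t)/r_i(G_i(t))$ lies in $[e^{-2h},e^{2h}]$. Thus
$$|d_i|\le h/\lambda\le1.06\,\theta,\qquad|d_i'|\le e^{2h}-1\le2.35\,\gamma .$$
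Here and below, statements about derivatives hold almost everywhere.

**Local alignment.** Define $\Psi$ on $C$ by
$$\Psi_i(y)=y_i+\chi_i(y)\,d_i(y_i),\qquad\chi_i=\min(1,\lambda\sigma_i).$$
Each $\chi_i$ is continuous and piecewise linear, with $|\partial_i\chi_i|\le\lambda$ and $\|\nabla\chi_i\|_1\le c\lambda$.

Suppose test $T$ has slack $\Delta=\langle b_T,y\rangle-t_T$. It involves at most $c$ coordinates, and each satisfies
$$|b_{T,i}|\,|\Psi_i(y)-y_i|\le h\,|b_{T,i}|\,\sigma_i(y)\le h\Delta.$$
Since $ch<1$, the test still holds at $\Psi(y)$. Hence $\Psi(C)\subseteq C$.

On the convex set $C$, the map $\Psi-\mathrm{id}$ is Lipschitz in $\ell_\infty$ with constant $2.35\gamma+1.06c\gamma<1$. Hence $\Psi$ is one-to-one.

**Change of variables.** Let $A_i=\partial_i\Psi_i$, so that $|A_i-1|\le3.41\gamma\le0.341$. Write the Jacobian of $\Psi$ as $\mathrm{diag}(A)(I+B)$, and set
$$Z_i=\ln\frac{r_i(\Psi_i(y))\,A_i}{p_i(y_i)} .$$
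We have $R(C)\ge R(\Psi(C))$. The change-of-variables formula for one-to-one Lipschitz maps and Jensen's inequality give
$$\ln\frac{R(C)}{P(C)}\ge\sum_i\mathbb E[Z_i\mid C]+\mathbb E\big[\ln|\det(I+B)|\;\big|\;C\big].\tag{3}$$

**Diagonal terms.** Fix $y_{-i}$. The map $y_i\mapsto\Psi_i(y)$ is increasing, has bounded displacement, and fixes the finite endpoints of $J_i$. So it is a bijection of $J_i$, and
$$\mathbb E[e^{Z_i}\mid y_{-i},C]=\frac{R_i(J_i)}{P_i(J_i)}=1+\theta u_i\,\mathbb E[s_i\mid y_{-i},C].$$

If $i\notin S$ or $\sigma_i>1/\lambda$, then $\Psi_i=G_i(y_i)$ locally, so $Z_i=0$. In all cases
$$|Z_i|\le2h+|\ln A_i|\le2.12\gamma+5.2\gamma\le7.4\gamma<1.$$
Using $Z\ge e^Z-1-Z^2$ for $|Z|\le1$, we obtain
$$\sum_i\mathbb E[Z_i\mid C]\ge\theta\langle u,a\rangle-55\gamma^2\nu(C).\tag{4}$$

**Determinant term.** The matrix $B$ has zero diagonal, and its other entries are $B_{ij}=d_i\,\partial_j\chi_i/A_i$. Row $i$ vanishes unless $i$ is close. Every row has $\ell_1$ norm at most $2c\gamma\le1/5$.

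So the eigenvalues $\mu$ of $B$ sum to zero and satisfy $|\mu|\le1/5$. For such $\mu$ we have $\ln|1+\mu|\ge\mathrm{Re}\,\mu-|\mu|^2$. Schur's inequality $\sum|\mu|^2\le\sum_{i,j}B_{ij}^2$ now gives
$$\ln|\det(I+B)|\ge-4c^2\gamma^2\cdot\#\{i:i\text{ is close}\}.\tag{5}$$
Substituting (4) and (5) into (3) proves the lemma. ∎

### 7.4 Counting Close Indices

By Lemmas 2 and 3, $\|a\|_S\le\epsilon$. This alone does not bound $\sum_i\varphi_i$, because opposing facets can cancel in $a$. The next proof reweights the facets to undo the cancellation.

**Lemma 5.** *If $M$ has width $c$ and is $\epsilon$-differentially private, then $\nu(C)\le128\,c^2\kappa\epsilon/\lambda$.*

*Proof.* For $i\in S$, put $m_i=\frac12\min(\lambda,\varphi_i)$, and write $m(I)=\sum_{i\in I}m_i$. An interval of length $1/\lambda$ with endpoint $t$ has $P_i$-mass at most $(e-1)p_i(t)/\lambda$. So
$$\Pr[i\text{ is close}\mid C]\le\min(1,2\varphi_i/\lambda)\le4m_i/\lambda .$$
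It remains to show that $m(S)\le32c^2\kappa\epsilon$.

**One vector for each index.** In $\varphi_i=\sum_Tw_T|b_{T,i}|$, either the terms with $b_{T,i}>0$ or those with $b_{T,i}<0$ add up to at least $m_i$. Keep that group and scale its weights down so that it adds up to exactly $m_i$. This gives a vector $v^i=\sum_Tw_{T,i}b_T$ with $0\le w_{T,i}\le w_T$, where $w_{T,i}=0$ unless $b_{T,i}\ne0$. Nonzero coefficients have absolute value at least 1, so
$$|v^i_i|=m_i,\qquad\|v^i\|_1\le c\,m_i .$$
Each test involves at most $c$ indices. Therefore
$$ca\pm\sum_{i\in S}x_iv^i\in K\qquad\text{for all }x\in[-1,1]^S.\tag{6}$$

**Reducing the overlap.** Form $I\subseteq S$ by keeping each index independently with probability $1/(4c)$. The left side of
$$\frac{m(I)}2-\sum_{i,j\in I,\;i\ne j}|v^i_j|\;\ge\;\frac{m(S)}{16c}\tag{7}$$
has expectation at least $\frac{m(S)}{8c}-\frac{c\,m(S)}{16c^2}$, which equals the right side. Fix a set $I$ for which (7) holds.

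**Cancelling heavy coordinates.** Call $j\in\{1,\dots,n\}$ *heavy* if $\sum_{i\in I}|v^i_j|>c\lambda$. There are at most $m(I)/\lambda$ heavy coordinates.

Consider the polytope of all $x\in[-1,1]^I$ for which $v=\sum_{i\in I}x_iv^i$ vanishes on every heavy coordinate. It contains $0$, so it has a vertex $x$. At a vertex, the number of entries with $|x_i|<1$ is at most the number of equations, which is at most $m(I)/\lambda$. Since each $m_i\le\lambda/2$, this gives $\sum_{i\in I}|x_i|m_i\ge m(I)/2$. By (7) and the definition of heavy,
$$\|v\|_S\ge\frac{m(S)}{16c},\qquad\|v\|_\infty\le c\lambda .$$

For every $j$ we now have $|ca_j\pm v_j|/\lambda_j\le c+c\kappa\le2c\kappa$. By (6) and Lemma 3,
$$\|v\|_S\le\tfrac12\|ca+v\|_S+\tfrac12\|ca-v\|_S\le2c\kappa\epsilon .$$
Hence $m(S)\le32c^2\kappa\epsilon$. ∎

*Proof of Theorem 1.* We verify (1). For $\theta\le1/(10c\lambda)$, take $R$ from Lemma 4; it does not depend on the cell. Lemmas 4 and 5 give (1) with $\rho=7680\,c^4\kappa\lambda\epsilon$.

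For larger $\theta$, take $R=P$. Since $\|a\|_S\le\epsilon$, we have $\theta\langle u,a\rangle\le\theta\epsilon\le10c\lambda\epsilon\,\theta^2$. Lemma 1 completes the proof. ∎

### 7.5 Simple Alignments

*Proof of Theorem 2.* Fix $q$, $u$ and $\theta>0$. Put $\xi_i=\tanh(\theta\lambda_i)/\lambda_i$, and let $R$ be the product distribution with densities $(1+\xi_iu_is_i)p_i$.

Let $C$ be a cell with simple alignment $(N,z)$. Define $g_i=u_is_i$ for $i\notin N$, and $g_i=u_i\,\mathbb E[s_i\mid y_{-i},C]$ for $i\in N$. Then $|g_i|\le\lambda_i$ and $\mathbb E[g_i\mid C]=u_ia_i$.

No test involves two indices of $N$. So, given $C$ and the coordinates outside $N$, the coordinates in $N$ are independent. Therefore
$$\frac{R(C)}{P(C)}=\mathbb E\Big[\prod_{i\in S}(1+\xi_ig_i)\;\Big|\;C\Big].$$

For $|g|\le\lambda_i$ and $i\in S$,
$$\ln(1+\xi_ig)\ge\theta g-\frac{|g|}{\lambda_i}\ln\cosh(\theta\lambda_i)\ge\theta g-\frac{\lambda\theta^2}2|g|.$$
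The first inequality is an equality at $g=0$ and $g=\pm\lambda_i$, and holds between these points by concavity. The second uses $\ln\cosh x\le x^2/2$. By Jensen's inequality,
$$\ln\frac{R(C)}{P(C)}\ge\theta\langle u,a\rangle-\frac{\lambda\theta^2}2\sum_{i\in S}\mathbb E\big[|g_i|\mid C\big].$$

Each $i\in S\setminus N$ contributes at most $\lambda_i$ to the last sum. By (2), Lemma 2 and Definition 3, the indices in $N$ contribute at most
$$\sum_{i\in N}\varphi_i=\sum_Tw_T\sum_{i\in N}|b_{T,i}|\le\sum_Tw_T\langle b_T,z\rangle=\langle a,z\rangle\le\sum_j\lambda_j|z_j| .$$
So the sum is at most the cost of the alignment, and (1) holds with $\rho=\lambda\epsilon/2$. Apply Lemma 1. ∎

*Proof of Theorem 3.* We construct a simple alignment of cost at most $3\epsilon$ for each cell, and then apply Theorem 2.

Add an index $0$ with $y_0=0$, so that every test reads $y_i-y_j>t$. Let $\succeq$ be the preorder generated by setting $i\succeq j$ for each such test. If $i\succeq j$, then $e_i-e_j\in K$, where $e_i$ is the $i$th unit vector and $e_0=0$.

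Choose a maximal collection of pairs of distinct comparable indices, such that each pair meets $S$ and no index other than $0$ is used twice. Let $V$ be the set of nonzero indices used. The corresponding vectors $e_i-e_j$ sum to a vector of $K$ that is $\pm1$ on $V$ and zero elsewhere. Lemma 3 gives $|V\cap S|\le\epsilon/\lambda$, and hence $|V|\le2\epsilon/\lambda$.

Let $N_0=S\setminus V$. By maximality, if $i\in N_0$ is comparable to some $j\ne i$, then $j\in V$. Let $N$ consist of those $i\in N_0$ for which no $j\ne i$ satisfies $i\succeq j\succeq i$.

For $j\in V$, put $z_j=1$ if $j$ is above a member of $N$, and $z_j=-1$ if it is below one. These cases cannot both occur, because distinct members of $N$ are incomparable and none is equivalent to $j$. Put $z_j=0$ everywhere else. By transitivity, each test $y_i-y_j>t$ has $z_i\ge z_j$. If the test involves a member of $N$, it involves only one, and $z_i-z_j=1$. So $(N,z)$ is a simple alignment.

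Each $i\in N_0\setminus N$ is equivalent to some $j\in V$. Distinct members of $N_0$ are incomparable, so these indices $j$ are distinct and have $z_j=0$. Thus $|N_0\setminus N|+\|z\|_1\le|V|$. The cost is therefore
$$\lambda\big(|V\cap S|+|N_0\setminus N|+\|z\|_1\big)\le3\epsilon .\qquad∎$$

## 8 Conclusions and Future Work

For Laplace algorithms with bounded width and comparable noise scales, pure differential privacy implies concentrated privacy at the rate of advanced composition. A pure proof, whether written by hand or found by a tool, therefore certifies both guarantees, including for any gaps the algorithm releases.

Our bounds place the dependence on the width between $c$ and $c^4$, and the correct exponent is open. It would also be useful to extend Theorem 1 to discrete Laplace noise, where the change of variables in Lemma 4 is unavailable.
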